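# CALIBRATION FROM CROSS-ENTROPY STATIONARITY: SIZE AND SENSITIVITY LIMITS FOR NONLINEAR HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a linear head on frozen features, a small cross-entropy gradient can coexist with substantial miscalibration. We ask what it costs to rule this out on every data distribution. The head may be any differentiable map of $K$ logits, trained with any fixed differentiable penalty, provided that it contains the identity at zero penalty. We require calibration error at most $\varepsilon$ at every near-stationary point whose objective is at most $1+\log K$.

For small $\varepsilon$, every such head must reach a Lipschitz constant of $\exp(\Omega(1/\varepsilon))$. This lower bound extends to any penalized family of continuous predictors that fits one reference task, even if only one near-minimizer per distribution must be calibrated. We then construct residual heads, with a new penalty, that attain $\exp(O(\log K/\varepsilon))$. For full smooth calibration and fixed $K$, they use $O(\varepsilon^{-K})$ parameters, and every head needs $\Omega(\varepsilon^{-(K-1)})$. For projected smooth calibration and $K^{-1/2}\le\varepsilon\le1/72$, the optimal count is $K^{\Theta(1/\varepsilon)}$.

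Finally, we train such a head jointly with any backbone that has bounded first and second parameter derivatives and initial risk at most $1/2+\log K$. For fixed $K$, stochastic gradient descent with layerwise step sizes makes most iterates $\varepsilon$-calibrated with high probability, using $\mathrm{poly}(1/\varepsilon)$ samples.

## 1 Introduction

Classifiers are usually trained until their gradient is small, and their outputs are then read as probabilities. Anonymous (2027) examined when this reading is justified for a linear head on frozen features. On finite support, stationarity forces calibration under every label distribution exactly when the features span the indicators of the prediction level sets. Their quantitative certificate accordingly contains a representation error that training need not reduce. They leave end-to-end training open.

One could hope to remove that error with a better architecture or regularizer. This leads to a question about all models at once: *what must a model pay for a small gradient to certify calibration on every distribution?*

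We identify two costs. The number of parameters is polynomial in the inverse accuracy when the number of classes is fixed. The sensitivity to the input is necessarily exponential. Our contributions are as follows.

**An exponential lower bound on sensitivity (Theorem 1).** Take any family of continuous predictors and any fixed nonnegative penalty that together fit one reference task. Suppose that minimizing penalized cross-entropy gives small calibration error $\varepsilon$ on every distribution. Then on some distribution, an input change of relative size $e^{-\Omega(1/\varepsilon)}$ changes the learned prediction by a constant. This cost is specific to loss minimization: a calibrated post-processing with polynomial Lipschitz constant and almost no added risk always exists (Proposition A.3).

**Lower bounds on size, and heads that nearly attain both bounds (Theorems 2 and 3).** We construct residual heads in which every near-stationary point with objective at most $1+\log K$ is calibrated. For fixed $K$, their log-sensitivity is optimal up to a constant factor, and their size is optimal up to a factor $O(1/\varepsilon)$. For projected smooth calibration with many classes, we determine the exponent of $K$ up to a constant factor. The main device is a penalty that always leaves one block free to correct the final prediction.

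**End-to-end training in polynomial time (Theorem 5).** We place the head on a backbone with bounded first and second parameter derivatives and initial risk at most $1/2+\log K$. Stochastic gradient descent with layerwise step sizes then calibrates most iterates in polynomially many steps for fixed $K$. No margin, realizability, or finite-support assumption is used.

## 2 Related Work

Smooth calibration originates with Kakade & Foster (2008) and was developed by Błasiok et al. (2023a). Gopalan et al. (2024) introduce its projected multiclass form. They audit it by polynomial approximation and obtain conditional hardness results from parities. We borrow both devices for our parameter counts, which are unconditional.

The closest positive results concern global optimization. Błasiok et al. (2023b) show that a global minimizer of penalized loss is smoothly calibrated if Lipschitz post-processing stays in the model and adds little to the penalty. They conjecture informally that gradient descent on deep networks exploits the same mechanism. Błasiok et al. (2024) prove multicalibration for near-optimal networks of most sizes, and Rahimi et al. (2020) study optimally trained layers appended to the logits. These arguments compare a network with a possibly distant one, so they do not constrain stationary points. Theorem 3 gives a first-order guarantee. Theorem 1 shows that any distribution-free guarantee for a fixed cross-entropy objective has an exponential cost, even at global minimizers.

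Guarantees for gradient methods use further assumptions. Futami & Nitanda (2026) treat two-layer networks on data that tangent features separate with a margin. Wu et al. (2025) assume a well-specified logistic model. Fujisawa & Futami (2025) study ridge-penalized minimization, including kernel models, for which Section 4 gives a limit on distribution-free rates. Gupta et al. (2020) prove an impossibility result for injective recalibration under a non-smooth notion of calibration. Our lower bounds hold for smooth tests and at the population level.

Several proof ideas are classical. The label-moving step in Theorem 1 is a discrete envelope argument (Milgrom & Segal, 2002). Theorem 2 combines the orthogonal-residual construction of Anonymous (2027) with standard width estimates (Pinkus, 1985). Correcting a prediction with a violated test is the update of Hébert-Johnson et al. (2018). Penalties on nested groups appear in Zhao et al. (2009), and step sizes scaled by the sensitivity of later layers appear in Large et al. (2024).

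## 3 Problem Formulation

Labels are one-hot vectors $Y\in\{e_1,\dots,e_K\}$, with $K\ge2$, and predictions lie in the simplex $\Delta^{K-1}$. The cross-entropy of logits $z$ is $\ell(z,y)=-\langle y,\log\mathrm{softmax}(z)\rangle$. Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$.

For a class $\mathcal W$ of witnesses $w:\Delta^{K-1}\to[-1,1]^K$, the calibration error of a prediction $p=p(X)$ is

$$\mathrm{CE}_{\mathcal W}=\sup_{w\in\mathcal W}\big|\mathbb E\langle Y-p,w(p)\rangle\big|. \tag{1}$$

The *smooth calibration error* $\mathrm{smCE}$ allows every witness whose coordinates are 1-Lipschitz in $\ell_1$. The *projected smooth calibration error* $\mathrm{psCE}_m$ allows coordinates of the form $\phi(a^\top p)$, where $\|a\|_\infty\le1$, $\|a\|_2^2\le m$, and $\phi:[-1,1]\to[-1,1]$ is 1-Lipschitz. Thus

$$\mathrm{psCE}_1\le\mathrm{psCE}_K\le\mathrm{smCE}.$$

A *head* consists of maps $G_\theta:\mathbb R^K\to\mathbb R^K$, continuously differentiable in $(\theta,z)\in\mathbb R^d\times\mathbb R^K$, and a continuously differentiable penalty $R\ge0$. We require $G_0=\mathrm{id}$ and $R(0)=0$, so that the head can keep the backbone's predictions at no cost. For backbone logits $Z$, the objective is

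$$\mathcal F(\theta)=\mathbb E\,\ell(G_\theta(Z),Y)+R(\theta). \tag{2}$$

Let $F_K=1+\log K$, which is one nat above the risk of the uniform prediction. A head is *$\varepsilon$-certifying* for $\mathrm{CE}_{\mathcal W}$ if there is $\tau>0$ such that, for every finitely supported law of $(Z,Y)$ and every $\theta$,

$$\mathcal F(\theta)\le F_K\ \text{ and }\ \|\nabla\mathcal F(\theta)\|_2\le\tau\quad\Longrightarrow\quad\mathrm{CE}_{\mathcal W}\le\varepsilon. \tag{3}$$

Restricting to finite support strengthens the lower bounds. Our constructions work for every law with finite risk.

The *size* of a head is $d$. Its *sensitivity* $\Lambda$ is the supremum, over $\theta$ with $R(\theta)\le F_K$, of the Lipschitz constant of $\mathrm{softmax}\circ G_\theta$ from $\ell_\infty$ to $\ell_1$.

## 4 The Cost in Sensitivity

The first lower bound applies to entire networks and needs no differentiability. Let $\mathcal X$ be a convex subset of a normed space. Let $\{p_\theta\}_{\theta\in\Theta}$ be any family of continuous maps from $\mathcal X$ to the open simplex, and let $R:\Theta\to[0,\infty)$ be arbitrary.

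A *two-point task* puts mass $1/2$ on each of two distinct inputs $x,x'$, with conditional label laws $\eta,\eta'$. After subtracting the Bayes risk, its objective is

$$\mathcal E(\theta)=\tfrac12\mathrm{KL}(\eta\,\|\,p_\theta(x))+\tfrac12\mathrm{KL}(\eta'\,\|\,p_\theta(x'))+R(\theta). \tag{4}$$

We call $\mathcal E^*=\inf_\theta\mathcal E(\theta)$ the *value* of the task. A *near-minimizer* satisfies $\mathcal E(\theta)\le\mathcal E^*+\varepsilon^2$. The reference labels are $b=(\frac13,\frac23,0,\dots,0)$ and $b'=(\frac23,\frac13,0,\dots,0)$.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for $0<\varepsilon\le c$. Assume:*

1. *For some inputs $x_0,x_0'$, the task with labels $b,b'$ has value at most $c$.*
2. *Every two-point task of value at most $1/2$ has at least one near-minimizer with $\mathrm{psCE}_1\le\varepsilon$.*

*Then there is a task of value at most $1/2$, on inputs $x,x'$, for which every near-minimizer satisfies*

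$$\|p_\theta(x)-p_\theta(x')\|_1\ge\tfrac25,\qquad\text{although}\qquad\|x-x'\|\le e^{-c/\varepsilon}\|x_0-x_0'\|. \tag{5}$$

*If $R\equiv0$, then $\|x-x'\|$ can be made arbitrarily small.*

*Proof.* See Appendix A. □

The first assumption excludes models that ignore their input. The second permits any rule for choosing among near-minimizers.

The proof is a repeated bisection. A continuous predictor that separates two inputs also separates, more weakly, two inputs at half the distance. We then pull the labels of the closer pair apart. Calibration forces the minimizer to follow them while the value rises by only $O(\varepsilon)$. This can be repeated $\Omega(1/\varepsilon)$ times.

**Consequences.** Suppose the first assumption holds with $\|x_0-x_0'\|_2\le1$.

- Training under a Lipschitz constraint $\Lambda$ leaves worst-case calibration error $\Omega(1/\log\Lambda)$, whatever the penalty. Without a penalty, it leaves a constant error.
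- In a depth-$L$ feedforward network with 1-Lipschitz activations and weight decay $\frac\rho2\sum_l\|A_l\|_F^2$, the near-minimizers in (5) have Lipschitz constant at most $(2/(\rho L))^{L/2}$. Error $\varepsilon$ therefore requires $L\log(2/(\rho L))=\Omega(1/\varepsilon)$, at any width.
- Ridge-penalized logistic regression on a fixed Lipschitz feature map has worst-case error $\Omega(1/\log(1/\rho))$ as the ridge parameter $\rho$ tends to zero.

## 5 The Cost in Parameters

A gradient with $d$ coordinates tests the label residual against only $d$ functions. This limits every head, however nonlinear.

**Theorem 2.** *Let $k=\lfloor1/(36\varepsilon)\rfloor\ge1$. A head that is $\varepsilon$-certifying for $\mathrm{smCE}$ has*

$$d\ge\binom{k+K-1}{K-1}.$$

*If $k\le K$, a head that is $\varepsilon$-certifying for $\mathrm{psCE}_K$ has $d>\frac12\binom Kk$.*

*Proof.* See Appendix B. □

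## 6 When Stationarity Implies Calibration

Our heads stack $L$ residual blocks on the logits:

$$z_0=Z,\qquad z_l=z_{l-1}+u_{W_l}(p_{l-1}),\qquad p_l=\mathrm{softmax}(z_l). \tag{6}$$

Each $u_W$ is linear in $W\in\mathbb R^N$. If a block is not too large and all later blocks are nearly zero, its gradient tests the residual against functions of the final prediction. The penalty must guarantee that such a block exists, so it must strongly discourage the use of late blocks. It must also have a small derivative at that block, since otherwise it could cancel the gradient that reveals miscalibration.

We meet both requirements with a maximum. Put $\lambda=\varepsilon/300$. Let $s_l$ be a smooth upper bound on the supremum and the Lipschitz constant of $u_{W_l}$. Let $S_l=\sum_{i\ge l}s_i$, with $S_{L+1}=0$, and define

$$t_l=S_l+\frac{r(l-1)}4\,\chi\!\left(\frac{S_l}\lambda\right),\qquad\Omega(W)=\frac1\beta\log\sum_{l=1}^Le^{\beta t_l},\qquad R(W)=\lambda\big(\Omega(W)-\Omega(0)\big). \tag{7}$$

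Here $\chi$ is a smooth step from 0 to 1, and $r$ is the size up to which a block remains useful. Appendix C specifies $s_l,\chi,r,\beta$, and $L$.

The second term of $t_l$ is a charge for opening block $l$. It is so large for the last block that this block stays closed whenever $R\le F_K$. The charge rises steeply, but we need to open block $l$ only after block $l-1$ has exceeded size $r$. At that point $t_{l-1}$ dominates $t_l$, so the steep part is hidden under the maximum.

**Theorem 3.** *For every $K\ge2$ and $\varepsilon\in(0,1)$, there are three $C^2$ heads of the form (6)–(7), with the following dimensions.*

| Blocks | Metric $\mathrm{CE}$ | Depth $L$ | Parameters per block $N$ | $B$ |
|---|---|---|---|---|
| Spline | $\mathrm{smCE}$ | $O(F_K/\varepsilon)$ | $K\cdot O(K/\varepsilon)^{K-1}$ | $\sqrt N$ |
| Bernstein | $\mathrm{psCE}_K$ | $O(F_K/\varepsilon^2)$ | $K^{O(1/\varepsilon^2)}$ | $\sqrt N$ |
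| Jackson | $\mathrm{psCE}_K$ | $O(F_K/\varepsilon^2)$ | $K^{O(1/\varepsilon)}$ | depends only on $K,\varepsilon$ |

*Each has sensitivity at most $\exp(1+300F_K/\varepsilon)$. For every $W$ with $R(W)\le F_K$, there is a block $j$ with $S_{j+1}<\lambda$ such that, for every law of $(Z,Y)$ with finite risk,*

$$\mathrm{CE}\le\frac\varepsilon2+B\,\|\nabla_{W_j}\mathcal F(W)\|_2. \tag{8}$$

*In particular, each head is $\varepsilon$-certifying for its metric.*

*Proof.* See Appendix C. □

Inequality (8) has no distribution-dependent representation term. Because it holds for every law of $Z$, it remains valid while a backbone is being trained. Combining the three theorems gives the following summary.

**Corollary 4.** *Let $\Lambda^*$ and $d^*$ be the infima of the sensitivity and the size over all $\varepsilon$-certifying heads.*

1. *For each of $\mathrm{psCE}_1$, $\mathrm{psCE}_K$, and $\mathrm{smCE}$, and for $\varepsilon\le c$,*
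$$c/\varepsilon-1\le\log\Lambda^*\le1+300F_K/\varepsilon.$$
2. *For $\mathrm{smCE}$ and fixed $K$, we have $d^*=\Omega(\varepsilon^{-(K-1)})$ and $d^*=O(\varepsilon^{-K})$ as $\varepsilon\to0$.*
3. *For $\mathrm{psCE}_K$ and $K^{-1/2}\le\varepsilon\le1/72$, we have $d^*=K^{\Theta(1/\varepsilon)}$.*

*Proof.* See Appendix C.3. □

## 7 Calibration After Finite Training

By Theorem 1, every certifying head can amplify a change in the backbone exponentially. This need not make training slow, because (8) involves only a block with almost no amplification above it.

Let the backbone be $Z=g_{W_0}(X)$, with parameter vector $W_0$. Assume that $g$ is $C^2$ in $W_0$ and that, for some $H\ge1$, all inputs, all parameters, and all directions $\xi$,

$$\|Dg[\xi]\|_\infty\le H\|\xi\|_2,\qquad\|D^2g[\xi,\xi]\|_\infty\le H\|\xi\|_2^2. \tag{9}$$

Initialize the head at zero. At each step, draw a fresh independent example and update all parameters simultaneously:

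$$W_l\leftarrow W_l-\alpha\,e^{-2S_{l+1}}\,\nabla_{W_l}\big[\ell(z_L,Y)+R(W)\big],\qquad l=0,1,\dots,L. \tag{10}$$

**Theorem 5.** *Use the spline or Bernstein head, with its metric from Theorem 3. Assume (9) and an initial risk of at most $1/2+\log K$. There is an absolute constant $C$ such that, for every $\delta\in(0,1)$ and $T\ge(NH/(\varepsilon\delta))^C$, some step size $\alpha$ that does not depend on the distribution has the following property. With probability at least $1-\delta$, at least $(1-\delta)T$ of the first $T$ iterates have population calibration error at most $\varepsilon$, and none has risk more than $\delta$ above the initial risk.*

*Proof.* See Appendix D. □

Each step costs one backbone gradient and $\mathrm{poly}(N,L)$ further operations. For fixed $K$, full smooth calibration therefore takes $\mathrm{poly}(H,1/\varepsilon,1/\delta)$ samples. For fixed $\varepsilon$, projected smooth calibration takes $\mathrm{poly}(K,H,1/\delta)$ samples. The size of the backbone enters these counts only through $H$.

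## 8 Discussion and Conclusion

For a fixed number of classes, a head of polynomial size can make a small gradient certify calibration on every distribution. Any head that does so must permit sensitivity $\exp(\Omega(1/\varepsilon))$, and this order is attained.

Theorem 1 is a worst-case statement about a fixed objective, and its constant is small and unoptimized. It does not cover data-dependent penalties, guarantees averaged over a random architecture, or algorithms that stop far from a minimum. The positive results use the penalty (7), and we make no corresponding claim for weight decay. The Jackson head establishes a parameter count only, since we do not know how to evaluate its penalty efficiently. The factor $\log K$ in the first part of Corollary 4 and the factor $1/\varepsilon$ in the second remain open.

## APPENDIX GUIDE

| Appendix | Purpose |
|---|---|
| A | The sensitivity lower bound and its comparison with post-processing. |
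| B | The parameter lower bounds. |
| C | The block spaces, the certificate, and Corollary 4. |
| D | The training guarantee. |

## A Proof of the Sensitivity Lower Bound

Set $c_1=10^{-5}$ and $c=c_1/20000$. Let $\langle\cdot,\cdot\rangle_*$ and $|\cdot|_*$ denote the Euclidean inner product and norm on the first two coordinates. Then $|b-b'|_*=\sqrt2/3>0.47$.

Call a task *regular* if the first two coordinates of both $\eta$ and $\eta'$ are at least $1/5$, and $|\eta-\eta'|_*\ge1/20$.

Consider any task of value at most $c_1$, and a near-minimizer with predictions $p,p'$. Each divergence in (4) is at most $2(c_1+\varepsilon^2)\le4c_1$. Pinsker's inequality gives

$$\|\eta-p\|_1,\ \|\eta'-p'\|_1\le\sqrt{8c_1}<1/100. \tag{A.1}$$

### A.1 Moving the labels and halving the distance

**Lemma A.1 (Moving the labels).** *Suppose a regular task has value at most $c_1$. Replacing its labels by $\eta+\varepsilon(b-\eta)$ and $\eta'+\varepsilon(b'-\eta')$ increases the value by at most $403\varepsilon^2$.*

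*Proof.* Let $\theta$ be the calibrated near-minimizer from the second assumption. By (A.1), $|p-p'|_*\ge3/100$, and the first two coordinates of $p$ and $p'$ exceed $1/6$.

Choose a unit vector $a$, supported on the first two coordinates, with $a^\top(p-p')\ge3/100$. For each class $k$, there is an admissible outer function $\phi_k$ with

$$\phi_k(a^\top p)=\frac{\mathrm{sgn}(\eta_k-p_k)}{100},\qquad\phi_k(a^\top p')=\frac{\mathrm{sgn}(\eta'_k-p'_k)}{100}.$$

These functions form a witness for $\mathrm{psCE}_1$. Hence

$$\|\eta-p\|_1+\|\eta'-p'\|_1\le200\varepsilon. \tag{A.2}$$

Put $\tilde\eta=\eta+\varepsilon(b-\eta)$, which has the same support as $\eta$. Summing over that support gives

$$\mathrm{KL}(\tilde\eta\|p)=(1-\varepsilon)\mathrm{KL}(\eta\|p)+\mathrm{KL}(\tilde\eta\|\eta)+\varepsilon\sum_{k\le2}b_k\log\frac{\eta_k}{p_k}.$$

The middle term is at most the $\chi^2$ divergence, which is $\varepsilon^2(\sum_{k\le2}b_k^2/\eta_k-1)\le2\varepsilon^2$. The last term is at most $4\varepsilon\|\eta-p\|_1$, because $\log(\eta_k/p_k)\le6|\eta_k-p_k|$ and $b_k\le2/3$. The same bounds hold at $x'$.

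Evaluate the new objective at $\theta$ and apply (A.2). The value increases by at most $\varepsilon^2+2\varepsilon^2+400\varepsilon^2$. □

Call an ordered pair of inputs *$v$-good* if it carries a task of value at most $v$ with $|\eta-b|_*\le1/100$ and $|\eta'-b'|_*\le1/100$. If $v\le c_1$, then (A.1) shows that every near-minimizer of this task satisfies

$$|p_\theta(x)-b|_*\le\tfrac1{50},\qquad|p_\theta(x')-b'|_*\le\tfrac1{50},\qquad|p_\theta(x)-p_\theta(x')|_*>\tfrac25. \tag{A.3}$$

**Lemma A.2 (Halving the distance).** *Suppose $(x,x')$ is $v$-good and $v+2501\varepsilon\le c_1$. Then some pair at distance at most $\|x-x'\|/2$ is $(v+2501\varepsilon)$-good. If $R\equiv0$, that pair is $2500\varepsilon$-good.*

*Proof.* Take a near-minimizer $\theta$, so that $R(\theta)\le v+\varepsilon^2$. Moving along the segment from $x$ to $x'$, let $y$ be the first point with $|p_\theta(y)-p_\theta(x)|_*=1/10$. Define $y'$ in the same way, starting from $x'$. Both points exist by continuity and (A.3).

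The images of $[x,y]$ and $[y',x']$ are disjoint by (A.3). The two segments are therefore disjoint, and one has length at most $\|x-x'\|/2$.

Define a task on the endpoints of that segment by taking the predictions of $\theta$ as its labels $\eta,\eta'$. Its value is at most $R(\theta)$. The first two coordinates of each label are at least $\frac13-\frac1{50}-\frac1{10}>\frac15$, and $|\eta-\eta'|_*=1/10$. Order the endpoints so that $\langle\eta-\eta',b-b'\rangle_*\ge0$. For every $t\in[0,1]$,

$$\big|(1-t)(\eta-\eta')+t(b-b')\big|_*^2\ge\frac{(1-t)^2+t^2}{100}\ge\frac1{200}.$$

Thus every task with labels $(1-t)\eta+tb$ and $(1-t)\eta'+tb'$ is regular.

Apply Lemma A.1 successively $\lceil5/\varepsilon\rceil\le6/\varepsilon$ times. The value rises by at most $2500\varepsilon$ in total. It therefore stays at most $c_1$, which justifies each application. The final labels are within $\sqrt2\,e^{-5}<1/100$ of $b,b'$, and the final value is at most $R(\theta)+2500\varepsilon$. □

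*Proof of Theorem 1.* The pair $(x_0,x_0')$ is $(c_1/2)$-good. We can therefore apply Lemma A.2

$$n=\Big\lfloor\frac{c_1}{5002\,\varepsilon}\Big\rfloor\ge\frac{c_1}{10004\,\varepsilon}$$

times. The resulting pair is $c_1$-good, and its distance has shrunk by a factor $2^{-n}\le e^{-c/\varepsilon}$. Equation (A.3) gives (5).

If $R\equiv0$, each new pair is again $(c_1/2)$-good, so the halving continues indefinitely. □

### A.2 Post-processing needs only polynomial sensitivity

The following is a smoothed form of histogram binning (Zadrozny & Elkan, 2001).

**Proposition A.3.** *For every law of $(Z,Y)$ and every $\delta\in(0,1/2)$, some $2K^3\delta^{-4}$-Lipschitz map from logits to probabilities has $\mathrm{smCE}\le12\delta$ and risk at most $\mathbb E\ell(Z,Y)+6\delta$.*

*Proof.* We use two facts. Changing a prediction from $p$ to $p'$ changes $\mathrm{smCE}$ by at most $3\mathbb E\|p-p'\|_1$. Mixing a prediction with the uniform vector at weight $\delta$ adds at most $2\delta$ to its risk.

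Let $\tilde p=(1-\delta)\mathrm{softmax}(Z)+\delta\mathbf1/K$, $h=\delta^2/K$, and $\gamma=\delta^4/(2K^3)$. By averaging over shifts, some cubic grid of mesh $h$ in $\mathbb R^K$ has $\tilde p$ within $\gamma$ of a wall with probability at most $2K\gamma/h=\delta^2/K$.

Within a cell, each coordinate of $\tilde p$ varies by a factor of at most $1+\delta$. Predicting the mean label of each cell therefore adds at most $\delta$ to the risk of $\tilde p$, and this prediction is exactly calibrated. Use the uniform vector on cells of mass zero.

Mix this piecewise constant function with the uniform vector at weight $\delta$, and then average it over cubes of half-width $\gamma$. The result is $1/\gamma$-Lipschitz in $\ell_1$. Averaging changes the prediction only near walls, where the loss is at most $\log(K/\delta)\le K/\delta$. The added risk is at most $2\delta+\delta+2\delta+\delta$, and the calibration error is at most $6\delta+6\delta^2/K$. □

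## B Proof of the Parameter Lower Bounds

For nonnegative integer vectors $\gamma$ with coordinate sum $k$, define the probability vectors

$$q_\gamma=\frac{e_1+e_2}8+\frac{\mathbf1}{4K}+\frac\gamma{2k}.$$

Let $Q$ be a set of such vectors. Let $\mathcal T\subseteq\mathbb R^Q$ be the span of the $d$ functions

$$q\mapsto\partial_{\theta_i}\langle e_1-e_2,G_\theta(\log q)\rangle\big|_{\theta=0}.$$

**Lemma B.1.** *Let $\nu\in\mathcal T^\perp$ have $\|\nu\|_1=1$, and let $(f,0,\dots,0)$ be a witness. If the head is $\varepsilon$-certifying, then $\sum_q\nu(q)f(q)\le8\varepsilon$.*

*Proof.* Give the input $Z=\log q$ mass $|\nu(q)|$ and conditional label law $q+\mathrm{sgn}(\nu(q))(e_1-e_2)/8$.

The risk gradient at $\theta=0$ vanishes because $\nu\perp\mathcal T$. Also $\nabla R(0)=0$, since zero minimizes $R$. Because $q_1,q_2\ge1/8$, we have $\mathcal F(0)\le\log K+(\log8)/8\le F_K$. Implication (3) therefore applies, and the witness has correlation $\frac18\sum_q\nu(q)f(q)$. □

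*Proof of Theorem 2.* For $\mathrm{smCE}$, let $Q$ contain all $\binom{k+K-1}{K-1}$ vectors. Their pairwise $\ell_1$ distances are at least $1/k$. If $d<|Q|$, there is $\nu\in\mathcal T^\perp$ with $\|\nu\|_1=1$. The function $f=\mathrm{sgn}(\nu)/(2k)$ is 1-Lipschitz on $Q$, so it extends to an admissible witness coordinate. Lemma B.1 gives $\varepsilon\ge1/(16k)$, which contradicts the definition of $k$.

For $\mathrm{psCE}_K$, let $\gamma$ range over the indicators of the $M=\binom Kk$ subsets $I$ of size $k$. For $a\in\{-1,1\}^K$, put $\psi_a(I)=\prod_{i\in I}a_i$. If $a$ has $j$ negative entries in $I$, then $a^\top q_\gamma=t_a-j/k$, where $t_a$ does not depend on $I$. The outer function

$$\phi(t)=\frac{\cos(\pi k(t-t_a))}{\pi k}$$

is admissible and realizes $f=\psi_a/(\pi k)$ on $Q$.

Suppose that $d\le M/2$, and let $\Pi$ be the orthogonal projection onto $\mathcal T^\perp$. For uniformly random $a$, the matrix $\mathbb E\psi_a\psi_a^\top$ is the identity. Hence some $a$ satisfies $\|\Pi\psi_a\|_2^2\ge\mathrm{tr}\,\Pi\ge M/2$. With $\nu=\Pi\psi_a/\|\Pi\psi_a\|_1$,

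$$\langle\nu,\psi_a\rangle=\frac{\|\Pi\psi_a\|_2^2}{\|\Pi\psi_a\|_1}\ge\frac{\|\Pi\psi_a\|_2}{\sqrt M}\ge\frac1{\sqrt2}.$$

Lemma B.1 gives $\varepsilon\ge1/(8\sqrt2\,\pi k)>1/(36k)$, again a contradiction. □

## C Proof of the Calibration Certificate

### C.1 Block spaces

Write $T_W(p)=\mathrm{softmax}(\log p+u_W(p))$ for the action of one block on probabilities. We need a linear family of $C^2$ maps $u_W$, a linear map $\mathcal D:\mathbb R^N\to\mathbb R^{N'}$, and constants $r\in[4\lambda,1]$ and $B$ with two properties.

**(B1)** Both $\sup_p\|u_W(p)\|_\infty$ and the Lipschitz constant of $u_W$ from $\ell_1$ to $\ell_\infty$ are at most $\|\mathcal DW\|_\infty$.

**(B2)** If $\|\mathcal DW\|_\infty\le r$ and $w$ is a witness, there is $V$ with $\|V\|_2\le B$ and $\|\mathcal DV\|_\infty\le32$ such that, for all $p$,

$$\|u_V(p)\|_\infty\le1,\qquad\|u_V(p)-w(T_Wp)\|_\infty\le5\lambda.$$

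**Spline blocks ($r=1$).** Let $n=\lceil13K/\lambda\rceil$. For $i\in\{-1,\dots,n+1\}^{K-1}$, let $\varphi_i$ be the tensor cubic B-spline in $(p_1,\dots,p_{K-1})$ with mesh $1/n$ and center $i/n$. These functions are nonnegative and $C^2$, sum to one on the simplex, and have support radius $2/n$ in each coordinate.

Put $u_W=\sum_iW_i\varphi_i$, with $W_i\in\mathbb R^K$. Let $\mathcal DW$ list the entries of all $W_i$ and of all differences $n(W_{i+e_j}-W_i)$. Each partial derivative of $u_W$ is a convex combination of these differences, which proves (B1).

For (B2), fix $u$ with $\|u\|_\infty\le1$. Multiplying $p$ coordinatewise by $e^u$ and normalizing is $2e^2$-Lipschitz in $\ell_1$. Allowing $u=u_W(p)$ to vary adds at most 1, so $T_W$ is 16-Lipschitz. Each coordinate of $w\circ T_W$ is therefore 32-Lipschitz in $(p_1,\dots,p_{K-1})$.

Extend each coordinate to $\mathbb R^{K-1}$ with the same Lipschitz constant and values in $[-1,1]$. Let $V_i$ be the value of this extension at $i/n$. Then $\|\mathcal DV\|_\infty\le32$, $\|V\|_2\le\sqrt N$, and the approximation error is at most $64(K-1)/n\le5\lambda$.

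For the other two spaces we take $r=4\lambda$. Then $\|w(T_Wp)-w(p)\|_\infty\le4\lambda$, so it suffices to approximate $w$ itself within $\lambda$.

**Bernstein blocks.** Let $k=\lceil\lambda^{-2}\rceil$ and $u_W(p)=\mathbb EW_\gamma$, where $\gamma\sim\mathrm{Multinomial}(k,p)$ and $W_\gamma\in\mathbb R^K$. Then $N\le K^{k+1}$.

Let $\mathcal DW$ list the entries of all $W_\gamma$ and of all differences $\frac k2(W_{\gamma'+e_i}-W_{\gamma'+e_j})$, where $\gamma'$ has sum $k-1$. The derivative of $u_W$ in a zero-sum direction $\xi$ is $k\sum_i\xi_i\mathbb EW_{\gamma'+e_i}$, with $\gamma'\sim\mathrm{Multinomial}(k-1,p)$. This proves (B1).

For a projected witness, take $V_\gamma=w(\gamma/k)$. Then $\|\mathcal DV\|_\infty\le1$ and $\|V\|_2\le\sqrt N$. Each coordinate has error at most $\mathbb E|a^\top(\gamma/k-p)|\le k^{-1/2}\le\lambda$.

**Jackson blocks.** Let $u_W$ range over the polynomial maps of degree at most $k$ on the simplex, expressed in a fixed basis. Then $N\le K^{k+1}$. The larger of the supremum and the Lipschitz constant is a norm on this space. A finite net of the dual unit ball gives a map $\mathcal D$ such that $\|\mathcal DW\|_\infty$ lies between this norm and twice this norm. Thus (B1) holds. Put $B=\max\{\|V\|_2:\|\mathcal DV\|_\infty\le32\}$.

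For every $k\ge1$, there is a nonnegative even trigonometric polynomial of degree at most $k$ with integral one and first absolute moment $O(1/k)$ on $[-\pi,\pi]$. This is the Jackson kernel (DeVore & Lorentz, 1993, Chapter 7).

Extend an outer function $\phi$ constantly to $[-2,2]$, and convolve $t\mapsto\phi(2\cos t)$ with this kernel. The result has the form $P(2\cos t)$ with $\deg P\le k$. It is bounded by one, is 2-Lipschitz in $t$, and has error $O(1/k)$. Since $|\sin t|\ge\sqrt3/2$ whenever $|2\cos t|\le1$, we have $|P'|\le2$ on $[-1,1]$. Taking $k=O(1/\lambda)$ and coordinates $P(a^\top p)$ proves (B2).

### C.2 The penalty leaves a block free

Fix a nondecreasing $C^2$ function $\chi$ that vanishes on $(-\infty,1/2]$, equals one on $[1,\infty)$, and satisfies $\chi'\le4$. Let $q$ be the smallest even integer with $q\ge\max\{2,\log_2N'\}$. Complete the definition (7) by setting

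$$L=1+\Big\lceil\frac4r\Big(\frac{F_K}\lambda+1\Big)\Big\rceil,\qquad\beta=\frac2r\log\frac L\lambda,\qquad s_l=\Big(\big(\tfrac\lambda{4L}\big)^q+\|\mathcal DW_l\|_q^q\Big)^{1/q}.$$

Then $s_l\ge\|\mathcal DW_l\|_\infty$. Its derivative in a direction $V$ is at most $\|\mathcal DV\|_q\le2\|\mathcal DV\|_\infty$ in absolute value.

The function $\Omega$ is nondecreasing in each $s_l$, so $R\ge0$. At $W=0$, every $S_l$ is at most $\lambda/4$, so $\Omega(0)\le\lambda/4+r/2\le1$. Consequently,

$$R(W)\le F_K\quad\Longrightarrow\quad S_1\le\max_lt_l\le F_K/\lambda+1. \tag{C.1}$$

**Lemma C.1 (A free block).** *If $R(W)\le F_K$, there is $j\in\{1,\dots,L\}$ with*

$$s_j\le r,\qquad S_{j+1}<\lambda,\qquad0\le\partial\Omega/\partial s_j\le2.$$

*Proof.* If $S_L\ge\lambda$, then $t_L>r(L-1)/4\ge F_K/\lambda+1$, which contradicts (C.1). Let $m<L$ be the last index with $S_m\ge\lambda$, or let $m=0$ if there is none. With $\pi=\mathrm{softmax}(\beta t)$,

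$$\frac{\partial\Omega}{\partial s_j}=\sum_{l\le j}\pi_l\Big(1+\frac{r(l-1)}{4\lambda}\chi'(S_l/\lambda)\Big). \tag{C.2}$$

The term containing $\chi'$ vanishes for $l=1$ and for all $l\le m$.

If $m=0$, take $j=1$. If $m\ge1$ and $s_m\le r$, take $j=m$. In both cases the size conditions hold, and (C.2) is at most one.

Otherwise $m\ge1$ and $s_m>r$. Take $j=m+1$, so that $S_j<\lambda\le r$. Then

$$t_m-t_j\ge\Big(r+\frac{r(m-1)}4\Big)-\Big(\lambda+\frac{rm}4\Big)\ge\frac r2.$$

Hence $\pi_j\le e^{-\beta r/2}=\lambda/L$. The one remaining $\chi'$ term in (C.2) is at most $(\lambda/L)(L/\lambda)=1$. □

*Proof of Theorem 3.* By (B1), block $l$ is $(1+s_l)$-Lipschitz on logits in $\ell_\infty$. The head is therefore $e^{S_1}$-Lipschitz, and (C.1) gives the sensitivity bound. The dimensions follow from Appendix C.1 and the choice of $L$.

Take $j$ from Lemma C.1, a witness $w$, and the vector $V$ that (B2) supplies for $W_j$. Let a dot denote differentiation in the direction $V$ in block $j$. Then $\dot z_j=u_V(p_{j-1})$, so

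$$\|\dot z_j\|_\infty\le1,\qquad\|\dot z_j-w(p_j)\|_\infty\le5\lambda.$$

For $l>j$, property (B1) gives $\|\dot z_l-\dot z_{l-1}\|_\infty\le s_l\|\dot z_{l-1}\|_\infty$. Therefore

$$\|\dot z_L-\dot z_j\|_\infty\le e^{S_{j+1}}-1\le2\lambda.$$

Also $\|p_L-p_j\|_1\le\|z_L-z_j\|_\infty\le\lambda$. Together these estimates give $\|\dot z_L-w(p_L)\|_\infty\le8\lambda$ at every input.

Lemma C.1 gives $|\dot R|\le\lambda\cdot2\cdot64=128\lambda$. The derivatives of $z_L$ in $W$ are locally bounded, uniformly in the input, so we may differentiate under the expectation:

$$\langle\nabla_{W_j}\mathcal F,V\rangle=-\mathbb E\langle Y-p_L,\dot z_L\rangle+\dot R.$$

Since $\|Y-p_L\|_1\le2$,

$$\big|\mathbb E\langle Y-p_L,w(p_L)\rangle\big|\le B\|\nabla_{W_j}\mathcal F\|_2+16\lambda+128\lambda.$$

This proves (8), because $144\lambda\le\varepsilon/2$. Since $R\le\mathcal F$, implication (3) holds with $\tau=\varepsilon/(2B)$. □

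### C.3 Proof of Corollary 4

The upper bounds follow from Theorem 3. The size lower bounds follow from Theorem 2, using $\binom Kk\ge K^{k/2}$ for $k\le\sqrt K$.

For sensitivity, we apply Theorem 1 to $p_\theta=\mathrm{softmax}\circ G_\theta$. Consider the logits $(0,\log2,-t,\dots,-t)$ and $(\log2,0,-t,\dots,-t)$. They are at $\ell_\infty$ distance $\log2$. For large $t$, the parameter $\theta=0$ verifies the first assumption.

A differentiable function on $\mathbb R^d$ that is bounded below has points with value arbitrarily near its infimum and arbitrarily small gradient (Ekeland, 1974). Each task of value at most $1/2$ thus has a near-minimizer with gradient norm at most $\tau$. Its objective is at most $\log K+1/2+\varepsilon^2\le F_K$, so (3) verifies the second assumption.

The near-minimizers in (5) have $R\le1$. Hence $\Lambda\ge\frac2{5\log2}e^{c/\varepsilon}\ge e^{c/\varepsilon-1}$. □

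## D Proof of the Training Guarantee

Call a quantity *polynomial* if it is at most $(NH/\varepsilon)^{C'}$ for an absolute constant $C'$. For the spline and Bernstein heads, $K,L,N',q,\beta$, and the mesh or degree parameter are polynomial.

Let $f=\ell(z_L,Y)+R$ be the objective on one example. For a direction $\xi=(\xi_0,\dots,\xi_L)$, define

$$\Lambda_l=e^{S_{l+1}},\qquad\|\xi\|_W=\sum_{l=0}^L\Lambda_l\|\xi_l\|_2.$$

**Lemma D.1 (Weighted smoothness).** *There is a polynomial $M$ such that, wherever $S_1\le F_K/\lambda+2$,*

$$|Df[\xi]|\le M\|\xi\|_W,\qquad|D^2f[\xi,\xi]|\le M\|\xi\|_W^2.$$

*Proof.* The map $(z,W_l)\mapsto z+u_{W_l}(\mathrm{softmax}(z))$ has $z$-derivative of norm at most $e^{s_l}$. Its $W_l$-derivative and its second derivatives are bounded by a polynomial $M_0\ge H$. This holds because its coefficients are at most $F_K/\lambda+2$, and the first two derivatives of the basis functions are polynomial.

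Let dots denote derivatives along $\xi$. Since $\Lambda_{l-1}=e^{s_l}\Lambda_l\ge\Lambda_l\ge1$, the chain rule gives

$$\Lambda_l\|\dot z_l\|_\infty\le\Lambda_{l-1}\|\dot z_{l-1}\|_\infty+M_0\Lambda_l\|\xi_l\|_2,$$

$$\Lambda_l\|\ddot z_l\|_\infty\le\Lambda_{l-1}\|\ddot z_{l-1}\|_\infty+M_0\big(\Lambda_{l-1}\|\dot z_{l-1}\|_\infty+\Lambda_l\|\xi_l\|_2\big)^2.$$

Starting from (9), we obtain

$$\Lambda_l\|\dot z_l\|_\infty\le M_0\|\xi\|_W,\qquad\|\ddot z_L\|_\infty\le(L+1)M_0(M_0+1)^2\|\xi\|_W^2.$$

The first two derivatives of $\ell$ in the logits have norm at most 2.

For the penalty, the second derivative of $s_l$ along $\xi_l$ is at most $(q-1)(4L/\lambda)\|\mathcal D\xi_l\|_q^2$. The first two derivatives of $R$ are therefore polynomial in the Euclidean norm, which is at most $\|\cdot\|_W$. □

*Proof of Theorem 5.* Consider an iterate with $\mathcal F\le F_K$, and let $\xi$ be the step (10). Lemma D.1 gives $\|\nabla_{W_l}f\|_2\le M\Lambda_l$, so $\|\xi\|_W\le\alpha(L+1)M$.

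If $1/\alpha$ exceeds a suitable polynomial, each $S_l$ changes by at most one along the step. By (C.1), Lemma D.1 then applies along the whole step, and each $\Lambda_l$ changes by a factor of at most $e$. Taylor's theorem at step $t$ gives

$$\mathcal F_{t+1}\le\mathcal F_t-\alpha\Gamma_t+\alpha\zeta_t+M_1\alpha^2, \tag{D.1}$$

where $M_1\ge1$ is polynomial and

$$\Gamma_t=\sum_l\Lambda_l^{-2}\|\nabla_{W_l}\mathcal F\|_2^2,\qquad\zeta_t=\sum_l\Lambda_l^{-2}\langle\nabla_{W_l}\mathcal F,\nabla_{W_l}\mathcal F-\nabla_{W_l}f\rangle.$$

The variable $\zeta_t$ has conditional mean zero and satisfies $|\zeta_t|\le2(L+1)M^2$. Enlarge $M_1$ so that $|\zeta_t|\le M_1$ and so that (D.1) holds for all $\alpha\le1/M_1$. Set

$$\alpha=\frac{\delta^{3/2}}{4M_1\sqrt T}.$$

Stop the process when $\mathcal F$ first exceeds $F_K$. By Doob's maximal inequality, the stopped sums $\alpha\sum_{i<t}\zeta_i$ stay at most $\delta/4$ for all $t\le T$, except with probability at most $16\alpha^2TM_1^2/\delta^2=\delta$. Also $TM_1\alpha^2\le\delta/4$.

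On this event, summing (D.1) up to any $t\le T$ that does not exceed the stopping time gives

$$\mathcal F_t+\alpha\sum_{i<t}\Gamma_i\le\mathcal F_0+\delta/2\le F_K.$$

The process therefore does not stop by time $T$. Since $R\ge0$ and $R$ vanishes initially, the risk never exceeds its initial value by more than $\delta$.

Finally, suppose that iterate $t$ has calibration error greater than $\varepsilon$. By (8), some block with $\Lambda_j\le e^\lambda<2$ has gradient norm greater than $\varepsilon/(2\sqrt N)$. Hence $\Gamma_t>\varepsilon^2/(16N)$. The fraction of such iterates is at most

$$\frac{16N}{\varepsilon^2}\cdot\frac{F_K}{\alpha T}=\frac{64NM_1F_K}{\varepsilon^2\delta^{3/2}\sqrt T}.$$

This is at most $\delta$ when $T\ge(NH/(\varepsilon\delta))^C$ for a sufficiently large absolute constant $C$. □
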